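# Chentsov's Theorem for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural gradient methods need a metric on the model being trained. For independent data, Chentsov's theorem determines this metric: up to scale, only the Fisher metric never increases when the data are processed. This paper proves the corresponding theorem for sequence models with hidden states. There are three results. (i) Every metric on hidden Markov processes that is monotone under finite-state channels is a constant multiple of the Fisher information rate of the observations. This holds for all finite irreducible models, without positivity, aperiodicity, identifiability or continuity assumptions. (ii) To first order in the parameter, every hidden Markov model is an exact output of one fully observed chain and can be converted exactly into another, and both chains can be chosen to carry nearly the same information as the model. (iii) Uniqueness fails if the channels are restricted to sliding windows, or if the metric may depend on the choice of hidden states.

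## 1 Introduction

**Motivation.** The natural gradient (Amari, 1998) preconditions the gradient by the Fisher information. The usual justification is the theorem of Chentsov (1982), by which no other metric on distributions respects data processing. That theorem concerns a single observation, and does not say which metric belongs on a stationary process.

With hidden states there are competing candidates. One may use the information in the observations, or the complete-data information that underlies the EM algorithm (Dempster et al., 1977). Related choices arise for policy gradients (Kakade, 2001; Müller and Montúfar, 2022). It is not evident that data processing should select a single metric. For quantum states, for example, it leaves infinitely many (Petz, 1996).

Hidden states also obstruct Chentsov's method, which splits outcomes until the distribution becomes uniform and then appeals to symmetry. A hidden Markov process generally has infinite memory, and its hidden states can hold information that no number of observations reveals.

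**Contributions.** This paper determines all monotone metrics on finite hidden Markov models (HMMs).

1. We prove that they are the multiples of the observed Fisher information rate (Theorem 1).
2. We enclose every HMM between two fully observed chains of almost equal information (Theorem 2). In particular, the observed information is the infimum of the complete-data information over all realizations.
3. We give counterexamples to two natural weakenings of the hypotheses.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the models and channels. Section 4 states the theorems and the lemmas behind them. Section 5 contains examples, and Section 6 concludes. Proofs are in the appendix.

## 2 Related work

The results connect axiomatic information geometry with the theory of HMMs.

**Characterizations of the Fisher metric.** Earlier work falls into three groups.

1. **Distributions.** Chentsov's theorem has been extended to positive measures (Campbell, 1986), general sample spaces (Ay et al., 2015) and exponential families (Dowty, 2018).
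2. **Conditional distributions.** Lebanon (2005) and Montúfar et al. (2014) characterize products of Fisher metrics on stochastic matrices. Their axioms do not involve the process that a matrix generates.
3. **Observed Markov chains.** Nagaoka (2005) constructs the Fisher metric and dual connections of transition kernels. Wolfer and Watanabe (2022), the closest work, define Markov embeddings of chains and show that they preserve this geometry.

These works do not give a uniqueness theorem for processes with hidden states, and we know of no other that does.

**Hidden Markov models.** The Fisher information rate appears in the asymptotic theory of maximum likelihood, under conditions that make the filter forget its initial value (Baum and Petrie, 1966; Bickel et al., 1998). Ito et al. (1992) determine when two HMMs generate the same process, and Hayashi (2019) studies the infinitesimal version of that question.

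**Techniques from other work.** Bounding a monotone quantity by the best simulation from above and the best extraction from below is a device from quantum information (Matsumoto, 2005; Gour and Tomamichel, 2020). Our task is to show that the two bounds meet. Revealing a hidden state at the boundary of a block is the idea behind the entropy bounds of Birch (1962). We also discard what is irrelevant in the forward or the backward direction of time. The linear form of this reduction is due to Schützenberger (1961), and Hao et al. (2024) combine the two directions for state abstractions.

## 3 Preliminaries

Section 3.1 defines tangent vectors and their processing. Section 3.2 recalls two measures of information. All state sets and alphabets are finite, and letters of probability zero are deleted.

### 3.1 Models, tangent vectors and channels

**Models.** An HMM consists of nonnegative matrices $M(y)$ on a state set $\mathcal X$, one for each letter $y\in\mathcal Y$, such that $P=\sum_yM(y)$ is stochastic and irreducible. The entry $M(y)(x,x')$ is the probability that $(Y_t,X_t)=(y,x')$ given $X_{t-1}=x$. Let $\pi$ be the stationary row vector. For a word $w=y_1\cdots y_n$, put
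$$M(w)=M(y_1)\cdots M(y_n),\qquad p(w)=\pi M(w)\mathbf 1 .$$

**Tangent vectors.** A *direction* is a family of real matrices $\dot M(y)$ that vanish wherever $M(y)$ does and satisfy $\sum_y\dot M(y)\mathbf 1=0$. Then $M_\theta=M+\theta\dot M$ is an HMM for small $|\theta|$. A dot always denotes the derivative at $\theta=0$.

The pair $\tau=(p,\dot p)$ of functions on words is a *tangent vector*, and $(M,\dot M)$ is a *realization* of it. A tangent vector has many realizations.

**Observed chains.** A *chain* $G$ is a strongly connected directed multigraph with positive edge probabilities $q(e)$ that sum to one over the edges leaving each vertex. Edge $e$ goes from $e^-$ to $e^+$. We regard $G$ as the HMM that emits the edges it traverses.

Its directions are $\dot q=qu$, where $u$ is a *score*, meaning that $\sum_{e^-=x}q(e)u(e)=0$ for every vertex $x$. We write $\tau(G,u)$ for the resulting tangent vector, and
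$$\mathbb E_Gu^2=\sum_e\pi(e^-)q(e)u(e)^2 .$$

**Channels.** A *finite-state channel* in state $r$ reads $y$, then emits $z$ and moves to $r'$ with probability $K(z,r'\mid y,r)$. It does not depend on $\theta$. Feeding it an HMM gives the *cascade*
$$M^K_\theta(z)\big((x,r),(x',r')\big)=\sum_yM_\theta(y)(x,x')\,K(z,r'\mid y,r).$$
We use only cascades with exactly one recurrent class. Restriction to that class defines an output tangent vector $\tau'$. Write $\tau\succeq\tau'$ if $\tau'$ arises in this way from some realization of $\tau$.

### 3.2 Information measures

**Measure 1 (Observed information).** With the convention $0/0=0$, let
$$I_n(\tau)=\sum_{|w|=n}\frac{\dot p(w)^2}{p(w)},\qquad I(\tau)=\lim_{n\to\infty}\frac{I_n(\tau)}n .$$
We will show that the limit exists. For a chain, $I_n$ equals $n\,\mathbb E_Gu^2$ plus the information in the initial vertex, so $I(\tau(G,u))=\mathbb E_Gu^2$.

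**Measure 2 (Complete-data information).** For a realization, let
$$J(M,\dot M)=\sum_{x,y,x'}\pi(x)\frac{\dot M(y)(x,x')^2}{M(y)(x,x')} .$$
This is the information rate of the chain with edges $(x,y,x')$.

## 4 Monotone metrics on hidden Markov models

We state the uniqueness theorem in Section 4.1, and describe the reduction that proves it in Section 4.2.

### 4.1 A uniqueness theorem

Let $g$ assign a squared length $g(\tau)\in[0,\infty)$ to every tangent vector.

**Assumption 1 (Monotonicity).** If $\tau\succeq\tau'$, then $g(\tau)\ge g(\tau')$.

**Assumption 2 (Quadraticity on chains).** For each chain $G$, the map $u\mapsto g(\tau(G,u))$ is a quadratic form.

Three comments are in order. (i) Assumption 1 is the data-processing inequality. (ii) Every Riemannian metric satisfies Assumption 2, and so does every positive semidefinite one. (iii) Nothing is assumed about continuity in the model, or about additivity over time or over independent processes.

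**Theorem 1 (Uniqueness).** *The rate $I(\tau)$ exists for every tangent vector, and is a quadratic form in $\dot M$ for every HMM $M$. A function $g$ satisfies Assumptions 1 and 2 if and only if $g=cI$ for a single constant $c\ge0$.*

**Theorem 2 (Enclosure by observed chains).** *For every tangent vector $\tau$ and every $\varepsilon>0$, there are chains and scores with*
$$\tau(\overline G,\overline u)\succeq\tau\succeq\tau(\underline G,\underline u),$$
$$\mathbb E_{\overline G}\,\overline u^2\le I(\tau)+\varepsilon,\qquad \mathbb E_{\underline G}\,\underline u^2\ge I(\tau)-\varepsilon .$$
*The first channel is a deterministic letter-to-letter map. Moreover,*
$$I(\tau)=\inf\{J(M,\dot M):(M,\dot M)\text{ realizes }\tau\}.$$

The theorems have the following consequences.

1. For a model with several parameters, Theorem 1 applies in every direction. The assumptions therefore *determine the natural gradient up to its step size*.
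2. The missing information $J-I$ in a given direction *can be made arbitrarily small* by changing the hidden states, without changing the observed law or its derivative.
3. Both conclusions cover sparse, periodic and overparameterized models, including those whose filters never forget.

### 4.2 Two-sided reduction to observed chains

**Outline of the argument.** Since $g$ need not be continuous, approximating an HMM by chains would tell us nothing about $g$. Both conversions must reproduce the law and its derivative exactly, and only the amount of information may be approximate. We begin with data processing for the observed information.

**Lemma 1.** *If $\tau\succeq\tau'$, then $\liminf_n I_n(\tau)/n\ge\liminf_n I_n(\tau')/n$.*

**The lower chain.** Blocks of observations separated by long gaps are nearly independent. Their remaining dependence passes through a finite-dimensional space, so a small change to the channel can cancel it. Each output block then has the same law, to first order, from every hidden state.

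**Lemma 2.** *For every $\tau$ and all large $n$, there are $G_n,u_n$ with $\tau\succeq\tau(G_n,u_n)$ and $\mathbb E_{G_n}u_n^2=(1-o(1))I_n(\tau)/n$.*

Lemmas 1 and 2 give $\liminf I_n/n\ge\limsup I_n/n$, so $I(\tau)$ exists.

**The upper chain.** Revealing the hidden state every $n$ steps produces a chain. This can add information at a rate that does not vanish with $n$ (Example I). To remove the excess, we use the two spaces
$$\mathcal A=\operatorname{span}\{\pi M(v)\},\qquad\mathcal B=\operatorname{span}\{M(w)\mathbf 1\},$$
where $v,w$ range over all words, including the empty one. They describe the hidden state as seen from the observed past and the observed future.

**Definition 1 (Invisibility).** A matrix $R$ is *invisible* if $\alpha R\beta=0$ for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$.

We show that subtracting invisible matrices from the block derivatives removes all but $o(n)$ of the excess in a block.

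**Lemma 3.** *For every $\tau$ and infinitely many $n$, there are $G_n,u_n$ such that a letter-to-letter map sends $\tau(G_n,u_n)$ to $\tau$ and $\mathbb E_{G_n}u_n^2\le I(\tau)+o(1)$.*

**The metric on chains.** It remains to evaluate $g$ on the two chains. We do so by attaching random signs to the edges and perturbing their means.

**Lemma 4.** *Under Assumptions 1 and 2, there is $c\ge0$ such that $g(\tau(G,u))=c\,\mathbb E_Gu^2$ for all $G$ and $u$.*

**Summary.** Lemmas 2 and 3 enclose $\tau$ between two chains. Lemma 4 evaluates $g$ on both, and monotonicity leaves only one possible value for $g(\tau)$.

## 5 Examples

**Example I (Revealing states is not enough).** Let the state be a sign $x$ and each letter a pair of signs $(a,\xi)$. Set
$$M_\theta(a,\xi)(x,ax)=\tfrac14(1+\theta x\xi),$$
with all other entries zero. Replacing $x$ by $-x$ shows that $p_\theta=p_{-\theta}$, so $\dot p=0$ and $I=0$. However, one hidden state and the letters determine all hidden states. Revealing the state every $n$ steps therefore gives the rate $J=1$ for every $n$. Here $\mathcal A$ and $\mathcal B$ consist of constant vectors, and every block derivative is invisible.

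**Example II (Sliding windows are not enough).** Suppose monotonicity were required only for channels that draw each output, with fresh randomness, from a bounded window of inputs. Call $p$ *finitely dependent* if its past and future are independent across a gap of some fixed length. Such channels preserve this property.

Define $g=I$ when $p$ is finitely dependent, and $g=2I$ otherwise. This function satisfies Assumption 2 and the weakened monotonicity. It is not a multiple of $I$, as one sees by comparing a coin with a two-state chain whose second eigenvalue is nonzero.

**Example III (The metric must depend only on the observed process).** The complete-data information $J$ is quadratic. By Jensen's inequality, it does not increase from a realization to a cascade. It escapes Theorem 1 because it is not a function of $\tau$: in Example I, the zero direction realizes the same tangent vector with $J=0$.

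## 6 Conclusion

Data processing by finite-state channels determines the metric on hidden Markov processes up to scale. The reason is that the information needed to generate an HMM from an observed chain equals the information that can be extracted from it into one.

The result has limits. It concerns finite state sets and alphabets. It assumes monotonicity, and we have not classified the metrics that are only invariant under reversible processing. Finally, the chains in Theorem 2 can have size exponential in the block length, so the construction is not an efficient algorithm.

## Appendix A: Technical proofs

We first collect notation and two standard lemmas. Sections A.1–A.4 prove Lemmas 1–4, and Section A.5 proves the theorems.

**Notation.** Constants $C<\infty$ and $\rho\in(0,1)$ may change between lines. They depend only on the fixed realization and, in Section A.1, on the channel. Expectations are stationary and taken at $\theta=0$ unless indicated.

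Let $f(w)=\dot p(w)/p(w)$, and let $S_n$ be the sum of $\dot M(Y_t)(X_{t-1},X_t)/M(Y_t)(X_{t-1},X_t)$ over $1\le t\le n$. Then $S_n$ is a martingale with bounded increments, and
$$f(Y_{1:n})=\mathbb E\big[\dot\pi(X_0)/\pi(X_0)+S_n\mid Y_{1:n}\big].$$
The inequalities of Azuma and Jensen give, for $|w|=n\ge1$,
$$|f(w)|\le Cn,\qquad \mathbb ES_n^4+\mathbb Ef(Y_{1:n})^4\le Cn^2,\qquad I_n\le Cn. \tag{1}$$
Since $\pi$ is positive, we have entrywise
$$M(w)\le Cp(w),\qquad|\dot M(w)|\le Cn\,M(w). \tag{2}$$
If $Y'$ is a fixed subwindow of $Y_{1:n}$ of length $k$, then $f(Y')=\mathbb E[f(Y_{1:n})\mid Y']$. Hence
$$\mathbb E\big(f(Y_{1:n})-f(Y')\big)^2=I_n-I_k. \tag{3}$$

**Auxiliary lemmas.** The first is a consequence of Perron–Frobenius theory.

**Lemma A.1.** *Let $Q_\theta$ be stochastic and affine in $\theta$ near $0$, with a fixed zero pattern and one recurrent class of period $D$. Let $\pi_\theta$ be its stationary vector, and put*
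$$E_m(\theta)=\frac1D\sum_{j=0}^{D-1}Q_\theta^{m+j}-\mathbf 1\pi_\theta .$$
*Then $\|E_m(0)\|+\|\dot E_m\|\le C\rho^m$.*

*Proof.* For small $\theta$, the eigenvalues of modulus one are the $D$-th roots of unity, and each is simple. Let $U_\theta$ be the spectral part of $Q_\theta$ belonging to the remaining eigenvalues. It is smooth in $\theta$, and $U_0$ has spectral radius below one. The average over $j$ removes the roots other than $1$, so $E_m(\theta)=D^{-1}\sum_jU_\theta^{m+j}$ for $m\ge1$. The bounds follow from the product rule. ∎

The second is Chentsov's theorem in its monotone form. We include the proof to show that it needs no continuity.

**Lemma A.2.** *For each positive finite distribution $\nu$, let $\gamma_\nu$ be a nonnegative quadratic form on functions of $\nu$-mean zero. Suppose that*
$$\gamma_{\nu W}(\mathbb E[z\mid\text{output}])\le\gamma_\nu(z)$$
*for every stochastic matrix $W$. Then $\gamma_\nu(z)=c\,\mathbb E_\nu z^2$ for a constant $c\ge0$.*

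*Proof.* Permuting or splitting atoms can be undone by a stochastic matrix, so both preserve $\gamma$. For the uniform law on $k\ge2$ atoms, permutation invariance gives $\gamma(z)=c_k\mathbb Ez^2$. Splitting gives $c_k=c_{kl}=c_l$, and then gives the claim for every rational $\nu$.

For general $\nu$ and $\eta\in(0,1)$, choose a rational $\nu'$ with $\nu'\ge(1-\eta)\nu$ and $\nu\ge(1-\eta)\nu'$. Put $z'=\nu z/\nu'$. Keep the input with probability $1-\eta$, and otherwise draw from $(\nu'-(1-\eta)\nu)/\eta$. This sends $(\nu,z)$ to $(\nu',(1-\eta)z')$. Together with the symmetric construction, it yields
$$(1-\eta)^2c\,\mathbb E_{\nu'}z'^2\le\gamma_\nu(z)\le(1-\eta)^{-2}c\,\mathbb E_{\nu'}z'^2 .$$
Let $\eta\to0$. ∎

### A.1 Proof of Lemma 1

Write $\tau'=(p',\dot p')$ and $f'=\dot p'/p'$. Let $D$ be the period of the recurrent class of the cascade. For large $N$, put $m=\lceil\sqrt N\rceil$ and $n=N-m-D$.

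Run the channel on $Y_{1:N}$ from a fixed state $r_0$. Draw $j$ uniformly from $\{0,\dots,D-1\}$, discard $m+j$ outputs, and keep the next $n$. Their law $p''_\theta$ satisfies
$$p''_\theta(z)-p'_\theta(z)=(\pi_\theta\otimes\delta_{r_0})\,E_m(\theta)\,M^K_\theta(z)\mathbf 1,$$
where $E_m$ refers to the cascade. By Lemma A.1,
$$\sum_z|p''-p'|\le C\rho^m,\qquad\sum_z|\dot p''-\dot p'|\le Cn\rho^m .$$
The retained word is a randomization of $Y_{1:N}$ that does not depend on $\theta$. Ordinary data processing and the bound $|f'|\le Cn$ give
$$I_N(\tau)\ge\sum_z\frac{(\dot p'')^2}{p''}\ge\sum_z\big(2\dot p''f'-p''f'^2\big)\ge I_n(\tau')-Cn^2\rho^m .$$
Divide by $N$ and use $n/N\to1$. ∎

### A.2 Proof of Lemma 2

**Step 1: responses.** For a function $k$ of finitely many letters $Y_1,Y_2,\dots$, define
$$\Lambda k=\Big(\mathbb E[k\mid X_0=x],\ \tfrac{d}{d\theta}\mathbb E_\theta[k\mid X_0=x]\big|_{\theta=0}\Big)_{x\in\mathcal X}.$$
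The range $\mathcal O$ of $\Lambda$ is a subspace of $\mathbb R^{2|\mathcal X|}$. Choosing preimages of a basis gives a linear right inverse $\Lambda^+$ on $\mathcal O$. Its values are functions of the first $\ell$ letters, for a fixed $\ell$.

Let $D$ be the period of $P$. For a word $w$ of length $n$, put
$$k_w=\frac1D\sum_{j=0}^{D-1}\mathbb 1\{Y_{m+j+1:m+j+n}=w\}.$$
Then $\mathbb E_\theta[k_w\mid X_0=\cdot\,]=p_\theta(w)\mathbf 1+E_m(\theta)M_\theta(w)\mathbf 1$. Lemma A.1 and (2) give
$$\Lambda k_w=\big(p(w)\mathbf 1,\dot p(w)\mathbf 1\big)+d_w,\qquad\|d_w\|\le Cn\rho^mp(w).$$
Letting $m\to\infty$ shows that $(p(w)\mathbf 1,\dot p(w)\mathbf 1)$ lies in the closed space $\mathcal O$. Hence $d_w\in\mathcal O$ for every $m$. Also $\sum_wd_w=0$, because $\sum_wk_w=1$.

**Step 2: exact correction.** Take $m=\lceil\sqrt n\rceil$ and $\eta=1/n$. Choose $N\equiv1\pmod D$ with $n+m+D\le N\le n+m+2D$. For large $n$ we have $N\ge\ell$ and $\|\Lambda^+d_w\|_\infty\le\eta p(w)$ for all $w$. Therefore
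$$W(w\mid Y_{1:N})=(1-\eta)(k_w-\Lambda^+d_w)+\eta p(w)$$
is nonnegative and sums to one over $w$. For every initial state $x$,
$$\mathbb E_\theta[W(w\mid Y_{1:N})\mid X_0=x]=p(w)+\theta(1-\eta)\dot p(w)+O(\theta^2). \tag{4}$$

**Step 3: the channel.** The channel stores its input in a buffer. At positions $1,\dots,N-1$ of a block, it emits the position. At position $N$, it emits a word drawn from $W$ and empties the buffer.

Every state of the cascade leads to a state with an empty buffer. These states communicate, because $N$ is coprime to $D$ and so $P^N$ is irreducible. Thus there is one recurrent class.

By (4) and successive conditioning, consecutive emitted words $w_1,\dots,w_k$ have probability
$$\prod_i\big(p(w_i)+\theta(1-\eta)\dot p(w_i)\big)+O(\theta^2).$$
The stationary position within a block is uniform for every $\theta$. So the output tangent vector is exactly $\tau(G_n,u_n)$, where $G_n$ is a cycle of length $N$ whose last edge is replaced by parallel edges $w$ with probabilities $p(w)$. The score is $(1-\eta)f(w)$ on those edges and zero elsewhere. Hence $\mathbb E_{G_n}u_n^2=(1-\eta)^2I_n/N$, and $N/n\to1$. ∎

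### A.3 Proof of Lemma 3

By Lemmas 1 and 2 and (1), $I_n/n$ has a finite limit. In particular,
$$I_{n'}-I_n=o(n)\quad\text{whenever }n'/n\to1. \tag{5}$$
Let $D$ be the period of $P$, and let $n\to\infty$ along $n\equiv1\pmod D$. Then $Q=P^n$ is irreducible.

In this proof, $y$ ranges over words of length $n$ with $p(y)>0$. The matrices $M(y)$ form a *block HMM* with direction $\dot M(y)$. For matrices $T(y)$ that vanish wherever $M(y)$ does, define
$$\|T\|^2=\sum_{x,y,x'}\pi(x)\frac{T(y)(x,x')^2}{M(y)(x,x')} .$$
This is the squared $L^2$ norm of the entrywise ratio $T/M$ evaluated at $(X_0,Y_{1:n},X_n)$. Put
$$R(y)=\dot M(y)-f(y)M(y).$$
Since $\|fM\|^2=I_n$, our aim is to replace $R$ by a term of norm $o(\sqrt n)$.

**Step 1: the visible part of $R$ is small.** Fix finite sets of words $\mathcal V,\mathcal W$ whose vectors $\pi M(v)$ and $M(w)\mathbf 1$ span $\mathcal A$ and $\mathcal B$. The seminorm
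$$|B|_*=\max_{v\in\mathcal V,\,w\in\mathcal W}|\pi M(v)\,B\,M(w)\mathbf 1|$$
vanishes exactly on invisible matrices.

Differentiate $p_\theta(vyw)=\pi_\theta M_\theta(v)M_\theta(y)M_\theta(w)\mathbf 1$. By (2), the terms in which the derivative does not fall on $M_\theta(y)$ are $O(p(y))$. Therefore
$$\pi M(v)R(y)M(w)\mathbf 1=p(vyw)\big(f(vyw)-f(y)\big)+O(p(y)).$$
Using $p(vyw)\le p(y)$, (3) and (5), we obtain
$$\sum_y\frac{|R(y)|_*^2}{p(y)}\le C\sum_{v,w}\big(I_{n+|v|+|w|}-I_n+1\big)=:na_n,\qquad 0<a_n\to0. \tag{6}$$

**Step 2: removing the invisible part.** For $L\subseteq\mathcal X^2$, consider the matrices supported on $L$, with the Frobenius inner product. Let $\Pi_L$ project this space onto the orthogonal complement of its invisible members. On that complement, $|\cdot|_*$ is a norm. There are finitely many sets $L$, so for every $B$ supported on $L$,
$$B-\Pi_LB\text{ is invisible},\qquad\|\Pi_LB\|_F\le C|B|_* . \tag{7}$$

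Let $\delta=\sqrt{a_n}$ and $L(y)=\{(x,x'):M(y)(x,x')\ge\delta p(y)\}$. Write $R(y)=R_1(y)+R_0(y)$, with $R_1(y)$ supported on $L(y)$ and $R_0(y)$ on its complement. Define
$$T_1(y)=\Pi_{L(y)}R_1(y),\qquad T=T_1+R_0 .$$
Each $\Delta(y):=T(y)-R(y)$ is invisible, and $T(y)$ vanishes wherever $M(y)$ does.

We first bound $R_0$. The ratio $R/M$ equals $\mathbb E[S_n\mid X_0,Y_{1:n},X_n]-f(Y_{1:n})$, whose fourth moment is at most $Cn^2$ by (1). The event $(X_0,X_n)\notin L(Y_{1:n})$ has probability at most $|\mathcal X|\delta$. By Cauchy–Schwarz,
$$\|R_0\|^2\le Cn\sqrt\delta=o(n). \tag{8}$$
The entries of $\pi M(v)$ and $M(w)\mathbf 1$ lie in $[0,1]$. A second application of Cauchy–Schwarz gives
$$|R_0(y)|_*^2\le\Big(\sum_{x,x'}|R_0(y)(x,x')|\Big)^2\le|\mathcal X|^2\delta p(y)\sum_{x,x'}\frac{R_0(y)(x,x')^2}{M(y)(x,x')} .$$
Combine this with (6), (7) and $R_1=R-R_0$:
$$\|T_1\|^2\le C\sum_y\frac{|R(y)|_*^2+|R_0(y)|_*^2}{\delta p(y)}\le\frac{Cna_n}{\delta}+C\|R_0\|^2=o(n).$$
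Together with (8), this proves $\|T\|=o(\sqrt n)$.

**Step 3: restoring the row sums.** The family $fM+T=\dot M+\Delta$ need not be a direction. Its vector of row sums is
$$b=\sum_y\Delta(y)\mathbf 1,\qquad b(x)=\mathbb E\big[f(Y_{1:n})+T/M\mid X_0=x\big].$$
We claim that $\|b\|_\infty=o(\sqrt n)$. The contribution of $T$ is at most $C\|T\|$. For the other term, put $m=\lceil\sqrt n\rceil$, $k=n-m-D$ and
$$F=\frac1D\sum_{j=0}^{D-1}f(Y_{m+j+1:m+j+k}).$$
By (3) and (5), $\mathbb E(f(Y_{1:n})-F)^2=o(n)$. Scores have mean zero, so Lemma A.1 and (1) give $|\mathbb E[F\mid X_0=x]|\le Cn\rho^m$. Since $\pi(x)>0$, the claim follows.

By invisibility, $b$ belongs to $\mathcal A^\perp=\{h:\alpha h=0\text{ for all }\alpha\in\mathcal A\}$. This space is invariant under $Q$. It contains no nonzero constant vector, because $\pi\in\mathcal A$. Thus $\mathrm{Id}-Q$ is invertible on it, and there is $h\in\mathcal A^\perp$ with $(\mathrm{Id}-Q)h=b$.

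Along $n\equiv1\pmod D$, the matrices $P^n$ converge to a matrix for which $1$ is a simple eigenvalue. Hence the inverses $(\mathrm{Id}-Q+\mathbf 1\pi)^{-1}$ are bounded. Since $\pi h=0$, we get $\|h\|_\infty=o(\sqrt n)$.

With $H=\operatorname{diag}(h)$, set
$$N(y)=f(y)M(y)+T(y)+M(y)H-HM(y).$$
Its row sums are $b+Qh-h=0$, so $N$ is a direction for the block HMM. Moreover,
$$\|N\|\le\sqrt{I_n}+\|T\|+2\|h\|_\infty=\sqrt{I_n}+o(\sqrt n). \tag{9}$$

**Step 4: the tangent vector is unchanged.** By linearity, it suffices to show that all block-word probabilities have derivative zero in the direction $N-\dot M=\Delta+MH-HM$.

Let $\sigma$ be the derivative of the stationary vector in this direction, and put $\lambda=\sigma-\pi H$. Differentiating the stationarity and normalization equations gives
$$\lambda(\mathrm{Id}-Q)=\pi\sum_y\Delta(y),\qquad\lambda\mathbf 1=-\pi h=0 .$$
By invisibility, $\lambda$ annihilates $(\mathrm{Id}-Q)\mathcal B$.

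The space $\mathcal B$ is invariant under $Q$ and contains $\mathbf 1$. On it, $\mathrm{Id}-Q$ has kernel $\mathbb R\mathbf 1$. Its image does not contain $\mathbf 1$, because $\pi$ annihilates the image. So $\mathcal B=\mathbb R\mathbf 1\oplus(\mathrm{Id}-Q)\mathcal B$, and $\lambda$ annihilates all of $\mathcal B$.

Now let $w=y_1\cdots y_k$ be a word of blocks. The terms containing $H$ telescope, so the derivative of its probability is
$$\lambda M(w)\mathbf 1+\pi M(w)h+\sum_{i=1}^k\pi M(y_1\cdots y_{i-1})\,\Delta(y_i)\,M(y_{i+1}\cdots y_k)\mathbf 1 .$$
The first term vanishes because $M(w)\mathbf 1\in\mathcal B$, the second because $h\in\mathcal A^\perp$, and the sum because each $\Delta(y_i)$ is invisible.

**Step 5: the chain.** For every $(x,y,x')$ with $M(y)(x,x')>0$, draw a path of $n$ edges from $x$ to $x'$ through new interior vertices. Give its first edge probability $M(y)(x,x')$ and score $N(y)(x,x')/M(y)(x,x')$. Give its other edges probability one and score zero. Label the edges of the path by the letters of $y$.

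This defines a chain $G_n$, strongly connected because $Q$ is irreducible, and a score $u_n$. Its stationary label process is the block process shifted by an independent uniform offset. By Step 4 and the stationarity of $p_\theta$, every offset gives the word probabilities $p$ and the derivatives $\dot p$. So the labeling sends $\tau(G_n,u_n)$ to $\tau$. Finally, (9) gives
$$\mathbb E_{G_n}u_n^2=\|N\|^2/n\le I(\tau)+o(1).\qquad∎$$

### A.4 Proof of Lemma 4

Write $g_G(u)=g(\tau(G,u))$, and $g_G(u,v)$ for the associated bilinear form. A *splitting* of $G$ replaces each edge $e$ by parallel edges $(e,j)$ with probabilities $q(e)\kappa(j\mid e)$. When $\kappa(\cdot\mid e)=\nu$ for all $e$, we call it $G\times\nu$. Let $G^\pm$ be the splitting by a uniform sign $\xi$.

A distribution $\nu$ is itself a chain with one vertex. Lemma A.2 gives a constant $c\ge0$ with $g_\nu(z)=c\,\mathbb E_\nu z^2$.

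**Step 1: splittings.** Let $G'$ be a splitting of $G$. Drawing $j$ and forgetting $j$ are both memoryless channels, so $g_{G'}(u)=g_G(u)$ for every score $u$ of $G$.

Call a function $v$ on the edges of $G'$ *centered* if $\mathbb E[v\mid e]=0$ for every $e$. Forgetting $j$ then sends $\tau(G',u+tv)$ to $\tau(G,u)$. Thus $g_{G'}(u+tv)\ge g_{G'}(u)$ for all real $t$, which forces
$$g_{G'}(u,v)=0. \tag{10}$$

**Step 2: independent labels.** Suppose the edges of $G$ carry labels, and the next label has the same law $\nu$ at every vertex. Let $z$ be a mean-zero function of the label. Keeping only the labels sends $\tau(G,z)$ to $\tau(\nu,z)$.

Conversely, a channel can store a vertex, read a label, and draw an edge from its conditional law given both. This sends $\tau(\nu,z)$ to $\tau(G,z)$, with an irreducible cascade. Hence
$$g_G(z)=c\,\mathbb E_\nu z^2. \tag{11}$$

**Step 3: centered scores.** Fix $G$ and an edge $e$. Applying channels to the second coordinate shows that the forms $z\mapsto g_{G\times\nu}(\mathbb 1_ez)$ satisfy Lemma A.2. They therefore equal $m(e)\,\mathbb E_\nu z^2$ for some $m(e)\ge0$.

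Let $v$ be centered on a splitting $G'$, and let $G^e$ split only the edge $e$, in the same way. Both $G'$ and $G\times\kappa(\cdot\mid e)$ are splittings of $G^e$. Step 1 gives $g_{G'}(\mathbb 1_ev)=m(e)\,\mathbb E[v^2\mid e]$. For $e'\ne e$, the function $\mathbb 1_{e'}v$ is centered over $G^e$, so it is orthogonal to $\mathbb 1_ev$ by (10). Therefore
$$g_{G'}(v)=\sum_em(e)\,\mathbb E[v^2\mid e]. \tag{12}$$
Taking $v=\xi$ on $G^\pm$ and using (11) gives $\sum_em(e)=c$.

**Step 4: general scores.** Given a score $u$, choose $a>\max|u|$. Split each edge $e$ into two edges labeled $z=\pm a$, with conditional probabilities $(1\pm u(e)/a)/2$. Since $u$ is a score, the label is uniform at every vertex.

The function $z-u$ is centered, with conditional second moment $a^2-u(e)^2$. By (10)–(12),
$$ca^2=g_G(u)+\sum_em(e)\big(a^2-u(e)^2\big).$$
Hence $g_G(u)=\sum_em(e)u(e)^2$. It remains to identify $m$.

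**Step 5: weights at one vertex.** For a score $u$ of $G$, consider the score $(1+tu)\xi$ on $G^\pm$. Keeping only the signs gives independent signs of mean $\theta$, whatever $t$ is. By (12) and monotonicity,
$$\sum_em(e)(1+tu(e))^2\ge c,$$
with equality at $t=0$. Thus $\sum_em(e)u(e)=0$.

Apply this to $u=\mathbb 1_e/q(e)-\mathbb 1_{e'}/q(e')$, for two edges leaving the same vertex. It follows that $m(e)=\mu(e^-)q(e)$ for a nonnegative vector $\mu$ of total mass $c$.

**Step 6: stationarity.** Fix a vertex $x$, and give $G^\pm$ the score $\mathbb 1\{e^+=x\}\xi$. The edges then follow $G$. Given the edges, the signs are independent, with mean $\theta$ on arrival at $x$ and mean zero otherwise.

Use the channel that stores one sign and emits $(e_t,\xi_{t-1})$. Its cascade is irreducible, and its output is $G^\pm$ with the score $\mathbb 1\{e^-=x\}\xi$. By (12) and monotonicity,
$$(\mu P)(x)=\sum_{e^+=x}m(e)\ge\sum_{e^-=x}m(e)=\mu(x),$$
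where $P$ is the transition matrix of $G$. Both sides sum to $c$ over $x$, so $\mu P=\mu$. Irreducibility gives $\mu=c\pi$, and Step 4 gives $g_G(u)=c\,\mathbb E_Gu^2$. ∎

### A.5 Proofs of Theorems 1 and 2

The rate $I(\tau)$ exists by Lemmas 1 and 2, and is finite by (1). Lemmas 2 and 3 supply the two chains of Theorem 2.

For any realization, forgetting the states sends the chain with edges $(x,y,x')$ to $\tau$. Lemma 1 therefore gives $I(\tau)\le J(M,\dot M)$. Conversely, the labeled chain of Section A.3 is a realization of $\tau$ with complete-data information $\mathbb E_{G_n}u_n^2\le I(\tau)+o(1)$. This proves Theorem 2.

For fixed $M$, the derivative $\dot p$ is linear in $\dot M$. Each $I_n$ is thus a quadratic form, and so is the limit $I$. Together with Lemma 1, this shows that $cI$ satisfies both assumptions.

Finally, let $g$ satisfy both assumptions, and let $c$ be the constant of Lemma 4. For every $\tau$ and $\varepsilon>0$, Theorem 2 and monotonicity give
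$$c\,(I(\tau)-\varepsilon)\le g\big(\tau(\underline G,\underline u)\big)\le g(\tau)\le g\big(\tau(\overline G,\overline u)\big)\le c\,(I(\tau)+\varepsilon).$$
Letting $\varepsilon\to0$ proves $g=cI$. ∎
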